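\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Minimal time impulse control of the heat equation:\\ a short proof, with rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Dirichlet heat equation on a bounded domain, to be steered in least time into an $L^2$ ball centered at the origin by one impulse, which acts on a nonempty open subset at time $\tau$ and has norm at most $M$. Assume that the ball cannot be reached at time $\tau$ itself. Duan, Wang and Zhang proved that the optimal control is then unique and has norm $M$, and that the optimal time and the optimal control are continuous in $(M,\tau)$. We give a short, self-contained proof of these results. It rests on two inequalities, one comparing optimal times and one comparing optimal controls. Under the same assumption, they also show that both quantities converge at a linear rate, which answers a question raised by those authors.
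\end{abstract}

\medskip

\noindent\textbf{2020 Mathematics Subject Classifications.} 49K20, 49K40, 49N25, 93C20

\medskip

\noindent\textbf{Keywords.} heat equation, impulse control, minimal time, bang-bang property, rate of convergence

\section{Introduction}

The stability of time optimal controls for parabolic equations has mostly been studied for controls that act over a whole time interval (see, for instance, \cite{BK}, \cite{TWW} and \cite{Yu}). Duan, Wang and Zhang \cite{DWZ} took up the case of a control that acts at a single instant. The aim of this note is to simplify the proofs of their two main theorems.

We keep their setting. Let $\Omega\subseteq\mathbb{R}^d$ $(d\geq 1)$ be bounded, open and connected, with $C^2$ boundary, and let $\chi_\omega$ be the characteristic function of a nonempty open set $\omega\subseteq\Omega$. We write $\langle\cdot,\cdot\rangle$ for the inner product of the real space $L^2(\Omega)$, and $\|\cdot\|$ for its norm and for the operator norm. The semigroup generated by the Dirichlet Laplacian is $\{e^{t\Delta}\}_{t\geq 0}$, and $\{e_j\}_{j\geq 1}$ is an orthonormal basis of eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\leq\lambda_2\leq\cdots$.

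Fix $y_0\in L^2(\Omega)$ and $r>0$. For $\tau\geq 0$ and $u\in L^2(\Omega)$, let $y^\tau(\cdot;y_0,u)$ solve
\begin{equation*}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y=0&\mbox{in}&\Omega\times\big((0,+\infty)\setminus\{\tau\}\big),\\
y=0&\mbox{on}&\partial\Omega\times\big((0,+\infty)\setminus\{\tau\}\big),\\
y(0)=y_0,\;\;y(\tau)=y(\tau^-)+\chi_\omega u&\mbox{in}&\Omega,
\end{array}\right.
\end{equation*}
where the last line means $y(0)=y_0+\chi_\omega u$ if $\tau=0$. After the impulse, the solution is
\begin{equation}\label{state}
y^\tau(\tau+\sigma;y_0,u)=e^{\sigma\Delta}\big(e^{\tau\Delta}y_0+\chi_\omega u\big),\qquad \sigma\geq 0.
\end{equation}
The target $B_r(0)$ and the constraint set $\mathcal{U}_M$ are the closed balls of $L^2(\Omega)$ with center $0$ and radii $r$ and $M$. By a \emph{pair} we always mean a point $(M,\tau)$ with $M>0$ and $\tau\geq 0$. Each pair gives a problem
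\begin{equation*}
(TP)_M^\tau:\quad t^*(M,\tau)\triangleq\inf\big\{T\geq\tau:\ y^\tau(T;y_0,u)\in B_r(0)\mbox{ for some }u\in\mathcal{U}_M\big\}.
\end{equation*}
A control $u^*\in\mathcal{U}_M$ is optimal if $y^\tau(t^*(M,\tau);y_0,u^*)\in B_r(0)$. The case of interest is that in which the state cannot jump directly into the target:
\begin{equation}\label{H}
\big\{e^{\tau\Delta}y_0+\chi_\omega u:\ u\in\mathcal{U}_M\big\}\cap B_r(0)=\emptyset.
\end{equation}
Under this assumption, we consider three questions.
\begin{description}
\item[$(i)$] Is the optimal control unique, and does it saturate the constraint?
\item[$(ii)$] Are the optimal time and the optimal control continuous in $(M,\tau)$?
\item[$(iii)$] If so, at what rate?
\end{description}

The first two are answered by the following theorems, which are Theorems 1.1 and 1.2 of \cite{DWZ}.

\begin{Theorem}\label{T1}
If the pair $(M,\tau)$ satisfies \eqref{H}, then $t^*(M,\tau)>\tau$, the problem $(TP)_M^\tau$ has exactly one optimal control $u^*$, and $\|u^*\|=M$.
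\end{Theorem}

\begin{Theorem}\label{T2}
If the pair $(M,\tau)$ satisfies \eqref{H}, then $t^*(\cdot,\cdot)$ is continuous at $(M,\tau)$. If, in addition, pairs $(M_n,\tau_n)$ tend to $(M,\tau)$ and $u_n^*$ is an optimal control of $(TP)_{M_n}^{\tau_n}$, then $u_n^*$ converges strongly in $L^2(\Omega)$ to the optimal control $u^*$ of $(TP)_M^\tau$.
\end{Theorem}

The third question is left open in \cite{DWZ}, and we know of no later answer. Our proof of Theorem~\ref{T2} answers it with one more estimate.

\begin{Theorem}\label{T3}
Let the pair $(M,\tau)$ satisfy \eqref{H}. There are constants $C,\delta_0>0$, depending on $\Omega,\omega,y_0,r,M$ and $\tau$, with the following property. Every pair $(\wt M,\wt\tau)$ with $\delta\triangleq|\wt M-M|+|\wt\tau-\tau|\leq\delta_0$ satisfies \eqref{H}, and
\begin{equation*}
|t^*(\wt M,\wt\tau)-t^*(M,\tau)|+\|\wt u^*-u^*\|\leq C\delta,
\end{equation*}
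where $\wt u^*$ and $u^*$ are the optimal controls of $(TP)_{\wt M}^{\wt\tau}$ and $(TP)_M^\tau$.
\end{Theorem}

\begin{Remark}
Theorem~\ref{T3} includes the case $\tau=0$ and requires only $y_0\in L^2(\Omega)$. The bound $C\delta$ cannot be replaced by $o(\delta)$, because $\|\wt u^*-u^*\|\geq|\wt M-M|$ by Theorem~\ref{T1}.
\end{Remark}

In \cite{DWZ}, Theorem~\ref{T1} is proved by showing that the reachable set meets the target in one point, separating the two sets by the Hahn--Banach theorem, and applying unique continuation and the parallelogram law. The proof of Theorem~\ref{T2} there establishes in turn the openness of \eqref{H}, the lower and upper semicontinuity of $t^*$ in $\tau$, its monotonicity and its right and left continuity in $M$, its joint continuity, and the convergence of the controls. Four of these steps extract a weakly convergent subsequence. Xin and Yan \cite{XY} have since treated several impulses. They also use separation, and they obtain continuity in $M$ through an equivalent minimal norm problem. (There is also a journal article \cite{DWZ2} by the authors of \cite{DWZ} on an evolution equation. We have not consulted it, and our comparisons refer to \cite{DWZ}.)

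Our simplification comes from two observations. First, we measure time from the impulse and divide the control by $M$. The optimal control of any one problem can then be used in any other, so that a single symmetric estimate gives the joint continuity of $t^*$ (Proposition~\ref{time}). Second, the optimality condition is an equation involving a monotone map. Subtracting two such equations bounds the distance between two optimal controls (Proposition~\ref{control}), and this bound gives uniqueness and strong convergence together. None of the one-variable results listed above is needed, and weak compactness is used only for existence.

The tools themselves are not new. Reusing an optimal control and waiting for the error to decay is the device behind one half of each of the continuity proofs in \cite[Propositions 3.2 and 3.3]{DWZ}. A similar device gives a one-sided Lipschitz bound with respect to the radius of the target in \cite[Proposition 3.6]{BK}. The formula in Lemma~\ref{opt} is that of \cite[Remark 2.2]{DWZ}. We derive it from the fact that a time optimal control minimizes the final distance, a point of view developed for distributed controls by Wang and Xu \cite{WX} and by Bonifacius and Kunisch \cite{BK}. The proof of Proposition~\ref{control} adapts the classical stability argument for variational inequalities \cite{LS}. Finally, Lemma~\ref{UC} is a known unique continuation property, which \cite{DWZ} quotes. We include a proof by the familiar method of adding a variable to obtain an elliptic equation (see \cite{LR} and \cite{Lin}).

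Section~\ref{s2} contains the proof of Theorem~\ref{T1}, and Section~\ref{s3} those of Theorems~\ref{T2} and~\ref{T3}.

\section{Proof of Theorem~\ref{T1}}\label{s2}

The semigroup is self-adjoint and strongly continuous. Since $e^{t\Delta}e_j=e^{-\lambda_jt}e_j$ and $|\partial_te^{-\lambda_jt}|\leq 1/t$ for $t>0$, it satisfies
\begin{align}
\|e^{t\Delta}\|&\leq e^{-\lambda_1t}&&\mbox{for }t\geq 0,\label{decay}\\
\|e^{a\Delta}-e^{b\Delta}\|&\leq|a-b|/\min\{a,b\}&&\mbox{for }a,b>0.\label{smooth}
\end{align}
We first prove two standard lemmas.

\begin{Lemma}\label{exist}
For every pair $(M,\tau)$, the time $t^*\triangleq t^*(M,\tau)$ is finite and $(TP)_M^\tau$ has an optimal control. Moreover, \eqref{H} holds if and only if $t^*>\tau$.
\end{Lemma}

\begin{proof}
For $T\geq\tau$, the set $K_T\triangleq\{u\in\mathcal{U}_M:\|y^\tau(T;y_0,u)\|\leq r\}$ is bounded, closed and convex, hence weakly compact. By \eqref{state} and \eqref{decay}, these sets increase with $T$ and contain $0$ for large $T$. So $t^*$ is finite, and the sets $K_T$ with $T>t^*$, being nonempty and nested, have a common point $u^*$. Letting $T\downarrow t^*$ gives $u^*\in K_{t^*}$. The last assertion follows, because \eqref{H} says that $K_\tau=\emptyset$.
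\end{proof}

\begin{Lemma}\label{UC}
If $t>0$, $z\in L^2(\Omega)$ and $\chi_\omega e^{t\Delta}z=0$, then $z=0$.
\end{Lemma}

\begin{proof}
Every term of the series
\begin{equation*}
W(x,\xi)\triangleq\sum_{j\geq 1}\langle z,e_j\rangle\,e^{\sqrt{\lambda_j}\,\xi-\lambda_jt}\,e_j(x)
\end{equation*}
is harmonic in $\Omega\times(-1,1)$. The exponents are at most $1/(4t)$, so the series converges in $L^2(\Omega\times(-1,1))$. By the mean value property, it converges locally uniformly and $W$ is harmonic. Hence $e^{t\Delta}z=W(\cdot,0)$ is real analytic in $\Omega$. It vanishes in $\omega$, and therefore in the connected set $\Omega$. Thus $\langle z,e_j\rangle e^{-\lambda_jt}=0$ for all $j$.
\end{proof}

To a pair $(M,\tau)$ we attach the waiting time $s$ and the affine map $G$ on $L^2(\Omega)$ given by
\begin{equation}\label{G}
s\triangleq t^*(M,\tau)-\tau,\qquad G(w)\triangleq\chi_\omega e^{2s\Delta}\big(e^{\tau\Delta}y_0+M\chi_\omega w\big).
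\end{equation}
The same objects for a pair $(\wt M,\wt\tau)$ are written $\wt s$ and $\wt G$. The map $G$ is monotone:
\begin{equation}\label{mono}
\langle G(w)-G(w'),w-w'\rangle=M\|e^{s\Delta}\chi_\omega(w-w')\|^2\geq 0.
\end{equation}

\begin{Lemma}\label{opt}
Let $s>0$ and let $Mv$ be an optimal control of $(TP)_M^\tau$. Then $\|v\|=1$ and $G(v)=-\alpha v$, where $\alpha\triangleq\|G(v)\|>0$.
\end{Lemma}

\begin{proof}
Set $f(w)\triangleq\|e^{s\Delta}(e^{\tau\Delta}y_0+M\chi_\omega w)\|^2$. We have $f\geq r^2$ on $\mathcal{U}_1$. Indeed, by continuity, a trajectory lying in the interior of $B_r(0)$ at time $\tau+s$ would lie there at some time in $(\tau,\tau+s)$, contrary to the definition of $s$. Since $f(v)\leq r^2$, the point $v$ minimizes $f$ on the convex set $\mathcal{U}_1$, and $f(v)=r^2$. The gradient of $f$ is $2MG$, so
\begin{equation*}
\langle G(v),w-v\rangle\geq 0\quad\mbox{for all }w\in\mathcal{U}_1.
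\end{equation*}
As $f(v)>0$, we have $e^{\tau\Delta}y_0+M\chi_\omega v\neq 0$, and Lemma~\ref{UC} gives $\alpha>0$. The choice $w=-G(v)/\alpha$ yields $\langle w,v\rangle\geq 1$. Since $\|w\|=1$ and $\|v\|\leq 1$, this forces $v=w$.
\end{proof}

The first of our two inequalities compares optimal controls.

\begin{Proposition}\label{control}
Let $(M,\tau)$ and $(\wt M,\wt\tau)$ be pairs, possibly equal, with $s,\wt s>0$. Let $Mv$ and $\wt M\wt v$ be any optimal controls of the corresponding problems. Then, with $\alpha=\|G(v)\|>0$,
\begin{equation}\label{key1}
\|v-\wt v\|\leq\frac{2}{\alpha}\,\|\wt G(\wt v)-G(\wt v)\|.
\end{equation}
\end{Proposition}

\begin{proof}
By Lemma~\ref{opt}, $v$ and $\wt v$ are unit vectors with $G(v)=-\alpha v$ and $\wt G(\wt v)=-\wt\alpha\wt v$, where $\alpha,\wt\alpha>0$. Therefore
\begin{align*}
\frac{\alpha+\wt\alpha}{2}\,\|v-\wt v\|^2
&=(\alpha+\wt\alpha)\big(1-\langle v,\wt v\rangle\big)=\langle\alpha v-\wt\alpha\wt v,\,v-\wt v\rangle\\
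&=\langle\wt G(\wt v)-G(v),\,v-\wt v\rangle\leq\langle\wt G(\wt v)-G(\wt v),\,v-\wt v\rangle,
\end{align*}
where the last step is \eqref{mono}. The Cauchy--Schwarz inequality now gives \eqref{key1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemma~\ref{exist}, an optimal control exists and $s>0$. By Lemma~\ref{opt}, every optimal control has norm $M$. For uniqueness, apply Proposition~\ref{control} with $(\wt M,\wt\tau)=(M,\tau)$: then $\wt G=G$, so $\wt v=v$.
\end{proof}

\section{Proofs of Theorems~\ref{T2} and~\ref{T3}}\label{s3}

The second inequality compares waiting times. It does not require \eqref{H}.

\begin{Proposition}\label{time}
For any two pairs $(M,\tau)$ and $(\wt M,\wt\tau)$, with $m\triangleq\min\{s,\wt s\}$,
\begin{equation}\label{key2}
\lambda_1r\,|\wt s-s|\leq|\wt M-M|+\big\|e^{(m+\wt\tau)\Delta}y_0-e^{(m+\tau)\Delta}y_0\big\|.
\end{equation}
\end{Proposition}

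\begin{proof}
The statement is symmetric in the two pairs, so we may assume that $m=s\leq\wt s$. Let $\varepsilon$ be the right-hand side of \eqref{key2}, and let $Mv$ be an optimal control of $(TP)_M^\tau$. Apply the control $\wt Mv\in\mathcal{U}_{\wt M}$ at time $\wt\tau$. By \eqref{state},
\begin{equation*}
\|y^{\wt\tau}(\wt\tau+s;y_0,\wt Mv)\|\leq\|y^\tau(\tau+s;y_0,Mv)\|+\varepsilon\leq r+\varepsilon\leq re^{\varepsilon/r}.
\end{equation*}
By \eqref{decay}, this trajectory lies in $B_r(0)$ after a further time $\varepsilon/(\lambda_1r)$. Hence $\wt s\leq s+\varepsilon/(\lambda_1r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Fix a pair $(M,\tau)$ satisfying \eqref{H}, so that $s>0$. Let the pair $(\wt M,\wt\tau)$ vary, and put $\delta\triangleq|\wt M-M|+|\wt\tau-\tau|$.

\medskip

Step 1. The optimal time.

By \eqref{decay}, the right-hand side of \eqref{key2} is at most $\delta+\|e^{\wt\tau\Delta}y_0-e^{\tau\Delta}y_0\|$, which tends to $0$ with $\delta$. Hence $\wt s\rightarrow s$, and $t^*(\wt M,\wt\tau)=\wt\tau+\wt s\rightarrow t^*(M,\tau)$.

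\medskip

Step 2. The optimal control.

By Step 1, there is $\delta_0>0$ so that $\wt s\geq s/2$ whenever $\delta\leq\delta_0$. For such $\delta$, let $u^*=Mv$ and $\wt u^*=\wt M\wt v$ be the two optimal controls. The four times $2s$, $2\wt s$, $2s+\tau$ and $2\wt s+\wt\tau$ are at least $s$. So \eqref{G} and \eqref{smooth} give
\begin{align*}
\|\wt G(\wt v)-G(\wt v)\|
&\leq\|e^{(2\wt s+\wt\tau)\Delta}-e^{(2s+\tau)\Delta}\|\,\|y_0\|+M\|e^{2\wt s\Delta}-e^{2s\Delta}\|+\delta\\
&\leq\frac{\|y_0\|+M}{s}\big(2|\wt s-s|+\delta\big)+\delta.
\end{align*}
Together with \eqref{key1}, this shows that
\begin{equation}\label{final}
\|\wt u^*-u^*\|\leq\delta+M\|\wt v-v\|\leq C_1\big(|\wt s-s|+\delta\big),
\end{equation}
where $C_1$ depends only on $M$, $\|y_0\|$, $s$ and $\alpha=\|G(v)\|$, and thus not on $(\wt M,\wt\tau)$. By Step 1, the right-hand side of \eqref{final} tends to $0$ with $\delta$. Taking $(\wt M,\wt\tau)=(M_n,\tau_n)$ completes the proof.
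\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Take $\delta_0$ from Step 2 above, and let $\delta\leq\delta_0$. Then $\wt s\geq s/2>0$, so $(\wt M,\wt\tau)$ satisfies \eqref{H} by Lemma~\ref{exist}. Since $m\geq s/2$, \eqref{key2} and \eqref{smooth} give
\begin{equation*}
|\wt s-s|\leq\frac{1}{\lambda_1r}\Big(1+\frac{2\|y_0\|}{s}\Big)\delta.
\end{equation*}
It remains to insert this in \eqref{final} and in $|t^*(\wt M,\wt\tau)-t^*(M,\tau)|\leq|\wt s-s|+\delta$.
\end{proof}

\end{document}
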